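# Securitization under Italian Amortization: An Approximation Scheme for Any Number of Settlement Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Asset-Backed Securitization (ABS) a bank backs a long term loan with amortizing assets, which it hands over at several settlement dates. Mansini and Pferschy modelled the choice of assets and dates as an integer program. For assets with constant principal installments they gave two $\frac12$-approximation algorithms.

We raise this guarantee to $1-\varepsilon$ for every $\varepsilon>0$, with the number of dates part of the input. As in their analysis, no asset may exceed the loan in initial principal or in duration. The outstanding principal of the loan may be any nonincreasing concave function. The running time is $2^{\mathrm{poly}(1/\varepsilon)}\nu^{1/\varepsilon}N^{O(1)}$, where $N$ is the input length and $\nu$ is the number of distinct asset durations.

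We also reduce $k$-SUM to computing a $(1-\frac1{12k})$-approximation for two dates, with durations encoded in binary. Hence there is no fully polynomial scheme unless P = NP, and no efficient scheme unless FPT = W[1].

**Keywords:** asset-backed securitization, approximation scheme, knapsack problem

## 1. Introducing ABS and its approximability

A bank that owns lease or mortgage contracts can raise money by transferring them to a separate company, which issues notes against them. The bank receives a long term loan, the *main loan*, and supplies contracts at agreed *settlement dates*. The total outstanding principal of the supplied assets must stay below that of the main loan. Customers often repay faster than the loan is repaid, so a gap opens between the two amounts. This gap is costly, and the bank tries to close it by supplying further assets.

The shape of an outstanding principal is determined by the amortization rule. Under *Italian amortization* the principal installments are constant and the shape is linear. Under *French amortization* the sum of principal and interest is constant and the shape is concave.

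Mansini and Speranza [13] treated the selection of French assets at a single date as a multidimensional knapsack problem. Mansini and Pferschy [11] introduced the model (ABS) with $T+1$ settlement dates. For Italian assets they proved that an extended greedy algorithm and a sequence of knapsack problems each reach half of the optimal value, and that this ratio is tight for both [11, Theorems 7 and 8]. They later studied heuristics for two dates [12]. To our knowledge, $\frac12$ has remained the best guarantee when $T$ is part of the input.

Known schemes for related problems do not close this gap. Enumeration followed by LP rounding, as in [4, 8], leads to a running time exponent proportional to $T/\varepsilon$. The recent algorithm of Bringmann, Kulik and Węgrzycki [2] for the $d$-dimensional knapsack problem has exponent $\frac{d-1}{2\varepsilon}+O(d)$. The incremental knapsack problem has a polynomial time approximation scheme (PTAS) for any number of periods [1], and a quasi-polynomial scheme for general time-dependent profits [7]. Unsplittable flow with bag constraints has an efficient scheme on paths of bounded length [5]. In these last three results an item has the same weight in every constraint in which it occurs. In (ABS), assets of different durations shrink at different rates.

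This paper has two aims. The first is a PTAS for (ABS) in the setting of [11]: the assets follow Italian amortization, none is larger or longer than the main loan, and the loan has a nonincreasing concave profile. In Section 3 we show that $O(\varepsilon^{-10})$ equally spaced dates suffice. We then solve the reduced problem with an exponent that does not depend on the number of dates. The resulting running time is
$$2^{\mathrm{poly}(1/\varepsilon)}\,\nu^{1/\varepsilon}\,N^{O(1)}$$
(Theorem 7). If the number $\nu$ of distinct durations is bounded, as it is for monthly contracts of at most ten years, the scheme is *efficient*: its running time has the form $f(\varepsilon)N^{O(1)}$.

The second aim is to show how far this can be improved. In Section 4 we prove that, for durations encoded in binary, an efficient scheme is impossible already for two dates unless FPT = W[1]. Moreover, an exponent $o(1/\varepsilon)$ would give an algorithm for $k$-SUM with exponent $o(k)$.

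Several tools are borrowed. The convexity argument and the rule of taking long assets first come from [11]. Ordering similar items by size is a standard step for incremental knapsack [1]. Deleting items to create slack is known from unsplittable flow [9], and our treatment of low-profit items is the slack-generating lemma of [2]. Rounded dynamic programming with one exact coordinate is used in [2], building on the divide-and-conquer method of Chan [3]. The reduction adapts an idea of Kulik and Shachnai [10]. The new parts are the reduction of the number of dates, the proof that about $1/\varepsilon$ assets need to be remembered at any one date, and the encoding of $k$-SUM in a model whose profits are determined by its weights.

## 2. Formal problem definition

We follow the notation of [11]. The settlement dates are $t_j=jr$, $j=0,\dots,T$, for a positive integer $r$. The main loan has initial value $C$ and duration $n=r(T+1)$. Its outstanding principal at $t_j$ is $C_{0j}$.

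The set $S$ contains $m$ assets. Asset $i$ has initial principal $C_i>0$ and integer duration $n_i$ with $1\le n_i\le n$. Its outstanding principal at time $t\ge0$ is
$$w_i(t)=C_i\max\{0,\,1-t/n_i\}.$$
For $A\subseteq S$ we write $w_A=\sum_{i\in A}w_i$. Sums over time always run over integers. Selecting asset $i$ at $t_j$ yields the profit $p_{ij}=\sum_{t\ge t_j}w_i(t)$, which equals $\frac12w_i(t_j)(n_i-t_j+1)$. The model is

$$
\begin{aligned}
\text{(ABS)}\qquad v:=\max\ &\sum_{j=0}^T\sum_{i\in S}p_{ij}x_{ij}\\
&\sum_{j=0}^Tx_{ij}\le1, && i\in S,\\
&\sum_{i\in S}w_i(t_j)\sum_{h=0}^jx_{ih}\le C_{0j}, && j=0,\dots,T,\\
&x_{ij}\in\{0,1\}.
\end{aligned}
$$

All data are rational and encoded in binary. We denote the encoding length by $N$ and the number of distinct values $n_i$ by $\nu$. The main result uses two assumptions.

* **(A1)** $C_i\le C$ for all $i\in S$.
* **(A2)** $C_{0j}=B(t_j)$, where $B$ is nonincreasing and concave on $[0,n]$, with $B(0)=C$ and $B(t)=0$ for $t\ge n$.

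Assumption (A1) is also used in the proof of [11, Theorem 7]. Assumption (A2) covers main loans with Italian and with French amortization.

We describe a solution by a *schedule* $\sigma$, which assigns to each asset a nonnegative multiple $\sigma_i$ of $r$. A value $\sigma_i\ge n$ means that the asset is never selected. The *load* at time $t$ is
$$L_\sigma(t)=\sum_{i:\,\sigma_i\le t}w_i(t),$$
and the objective value of $\sigma$ is $\sum_{t\ge0}L_\sigma(t)$. Postponing an asset never increases the load.

The following fact is essentially [11, Lemmas 1 and 2].

**Lemma 1.** *Assume* (A2). *If $w_A(s)\le B(s)$ for some $A\subseteq S$ and $s\ge0$, then $w_A(t)\le B(t)$ for all $t\ge s$.*

**Proof:** Both sides vanish for $t\ge n$. If $s<n$, then $B-w_A$ is concave on $[s,n]$ and nonnegative at both endpoints. □

Thus it suffices to check a schedule at the times when it selects an asset, and a feasible schedule satisfies $L_\sigma(t)\le B(t)\le C$ for all $t$.

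## 3. An approximation scheme for (ABS)

### 3.1. Reducing the number of settlement dates

In this subsection we assume (A1) and (A2). Let $\tau$ be the smallest nonnegative multiple of $r$ with $w_S(\tau)\le B(\tau)$. Then $\tau\le n$. If $\tau=0$, it is optimal to select every asset at time 0, so assume $\tau>0$. For an integer $b\ge2$ define
$$g=r\max\Big\{1,\Big\lfloor\frac{\tau}{rb^5}\Big\rfloor\Big\},\qquad d=\lceil\tau/g\rceil,\qquad H=dg.\tag{1}$$
Since $\max\{1,\lfloor x\rfloor\}\ge x/2$, we have $d\le2b^5$. We call the multiples of $g$ *grid points*.

Postponing every selection to the next grid point may lose much of the profit of assets that are selected shortly before they expire. We therefore postpone only a few heavy assets and reschedule the light ones, longest first.

**Lemma 2.** *There is a feasible schedule with all $\sigma_i\in\{0,g,\dots,H\}$ and value at least $(1-50/b)\,v$.*

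**Proof:** Take an optimal schedule. By Lemma 1 we may assume $\sigma_i\le\tau\le H$ for all $i$. If $g=r$ we are done. Otherwise $r<g\le H/b^5$.

*Step 1: a lower bound on $v$.* Put $t=\tau-r$. The choice of $\tau$ and the concavity of $B$ give $w_S(t)>B(t)\ge C(1-t/n)$. Since $w_i(t)\le C_i(1-t/n)$, the assets with $n_i>t$ have total initial principal greater than $C$. By (A1), some subset of them has total initial principal in $[C/2,C]$. Selecting this subset at time 0 is feasible and yields at least $Ct/4$. As $t\ge H-2g\ge15H/16$, we get
$$v\ge CH/5.\tag{2}$$

*Step 2: early and heavy assets.* Let $u=b^4g\le H/b$. Postpone to $u$ all assets selected before $u$. This affects only the load before $u$ and loses at most $CH/b$.

Divide $(u,H]$ into *blocks* of length $b^3g$, the last one possibly shorter. There are at most $2b^2$ blocks. An asset with $n_i>u$ has slope $C_i/n_i\le C/u$, and all other assets have expired by time $u$. Hence every $w_i$ decreases by at most $C/b$ over a block.

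An asset selected in the block $(\alpha,\omega]$ is *heavy* if $w_i(\omega)>C/b$, and *light* otherwise. A block has at most $b-1$ heavy assets, because the load at $\omega$ is at most $C$. A light asset satisfies $w_i\le2C/b$ on $[\alpha,\omega]$.

Round the selection time of each heavy asset up to a grid point. This loses at most $2b^3gC\le CH/b$. Call the resulting feasible schedule $\sigma'$. Cut each block at the new selection times of its heavy assets. This gives at most $2b^3$ intervals, called *phases*, whose endpoints are grid points.

*Step 3: light assets.* Consider a phase $(\alpha,\omega]$. Let $F=\{i:\sigma'_i\le\alpha\}$. Let $J$ be the set of light assets that $\sigma'$ selects in the phase, sorted by nonincreasing duration. For a grid point $s\in[\alpha,\omega)$ let $J(s)$ be the longest prefix of $J$ with
$$w_F(s)+w_{J(s)}(s)\le B(s).$$
The empty prefix qualifies because $\sigma'$ is feasible. By Lemma 1 the sets $J(s)$ grow with $s$. Reschedule each $i\in J$ to the first $s$ with $i\in J(s)$, or to $\omega$ if there is no such $s$.

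Doing this in every phase gives a schedule $\sigma''$ on the grid. Each rescheduled asset stays within the closure of its phase. Hence, for a grid point $s\in[\alpha,\omega)$ and $t\in[s,s+g)$,
$$L_{\sigma''}(t)=w_F(t)+w_{J(s)}(t).$$
Before $u$ and from $H$ on, the loads of $\sigma'$ and $\sigma''$ agree. So $\sigma''$ is feasible by Lemma 1.

*Step 4: the loss in a phase.* On $[\alpha,\omega)$ we have $L_{\sigma'}\le w_F+w_J$. Thus nothing is lost on $[s,s+g)$ if $J(s)=J$. If $J(s)\ne J$, the next light asset does not fit, so $B(s)<w_F(s)+w_{J(s)}(s)+2C/b$. For $t\in[s,s+g)$ we have $L_{\sigma'}(t)\le B(s)$, and therefore
$$L_{\sigma'}(t)-L_{\sigma''}(t)\le\frac{2C}b+\big[w_F(s)-w_F(s+g)\big]+\big[w_{J(s)}(s)-w_{J(s)}(s+g)\big].\tag{3}$$
Summed over the grid points of the phase, the first bracket is at most $w_F(\alpha)\le C$.

For the second bracket, let $s^*$ be the last grid point in $[\alpha,\omega)$ with $J(s^*)\neq J$. The first asset outside $J(s^*)$ does not fit at $s^*$, so its duration exceeds $s^*$. By the sorting, the same holds for all assets in $J(s^*)$. Write $s=s^*-eg$ with $0\le e<b^3$. For $e\ge1$ and $i\in J(s)$,
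$$w_i(s)-w_i(s+g)=w_i(s)\frac g{n_i-s}\le\frac{w_i(s)}e.$$
The second bracket is therefore at most $C/e$ for $e\ge1$, and at most $C$ for $e=0$. Its sum is at most $C(2+3\ln b)$.

Summing (3) over all $t$ concerned, the phase loses at most
$$\frac{2C}b(\omega-\alpha)+gC(3+3\ln b)\le\frac{2C}b(\omega-\alpha)+3bgC.$$
All phases together lose at most $2CH/b+6b^4gC\le8CH/b$. Including Step 2, the loss is at most $10CH/b$, which is at most $50v/b$ by (2). □

### 3.2. Solutions with slack

We now consider a problem (ABS$_d$) with dates $h=0,\dots,d-1$ at times $hg$, arbitrary capacities $B_h\ge0$, and profits counted only before time $H=dg$. Assumptions (A1) and (A2) are not needed for this problem.

The *last date* of asset $i$ is $\ell_i=\max\{h\le d-1:hg<n_i\}$. An *option* $o=(i,j)$, with $0\le j\le\ell_i$, stands for selecting asset $i$ at date $j$. Its profit and its weights are
$$q(o)=\sum_{t=jg}^{H-1}w_i(t),\qquad a_h(o)=\begin{cases}w_i(hg)&\text{if }j\le h\le\ell_i,\\0&\text{otherwise.}\end{cases}$$
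A *selection* $X$ is a set of options containing at most one option of each asset. We extend $q$ and $a_h$ additively to selections. A selection is feasible if $a_h(X)\le B_h$ for all $h$. Let $v_d$ be the largest profit of a feasible selection.

The *body* of $(i,j)$ is the possibly empty interval of dates $\{j,\dots,\ell_i-1\}$. The weight of an option at its last date can be tiny compared with its profit. On its body this cannot happen.

**Lemma 3.** *If $h$ lies in the body of $o$, then*
$$\frac{q(o)}{d^2g}\le a_h(o)\le\frac{2q(o)}g.$$

**Proof:** Let $o=(i,j)$. We use only that $w_i$ is nonnegative and nonincreasing, and that
$$w_i(t')\ge w_i(t)\frac{n_i-t'}{n_i-t}\qquad\text{for }t\le t'<n_i.\tag{4}$$
Since $n_i>(h+1)g$, inequality (4) gives $a_h(o)\ge a_j(o)/(h-j+1)\ge a_j(o)/d$. Together with $q(o)\le dg\,a_j(o)$ this proves the lower bound.

Inequality (4) also gives $w_i(hg+e)\ge a_h(o)(1-e/g)$ for $e=0,\dots,g-1$. Summing over $e$ yields $q(o)\ge g\,a_h(o)/2$. □

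Fix an integer $k\ge1$ and put
$$\delta=\frac1{10k(k+1)},\qquad\beta=\frac\delta d,\qquad\gamma=\frac\beta{4d^2}.$$
Let $V>0$ be a trial value for $v_d$.

Assets with the same duration and the same value of $\lfloor\log_{1+\delta}C_i\rfloor$ form a *group*. Sort each group by nondecreasing $C_i$, and call the position of an asset in its group its *rank*. An option $o$ is

* *admissible* if $\delta V/m\le q(o)\le2V$;
* *large* if it is admissible, $q(o)\ge\beta V$, and its asset has rank at most $4/\beta$.

For a fixed duration and date, the profit is proportional to $C_i$. The options with profit in $[\beta V,2V]$ therefore come from at most $2+\log_{1+\delta}(2/\beta)$ groups. Hence the number $P$ of large options satisfies
$$P\le\nu\,(d/\delta)^{O(1)}.\tag{5}$$

The algorithm will guess a set $E$ of dates at which large options are treated exactly. Given $E$, let $R_h(X)$ be the sum of $a_h(o)$ over those $o\in X$ whose body contains $h$, where large options are omitted if $h\in E$. This is the part of the load that will be rounded. The next lemma provides room for the rounding error.

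**Lemma 4.** *If $V\le v_d\le2V$, there are a set $E$ of dates and a selection $X^*$ of admissible options such that*

(a) $q(X^*)\ge\big(\frac k{k+1}-4\delta\big)v_d$;

(b) *every $h\in E$ lies in the body of at most $k$ large options of $X^*$;*

(c) $a_h(X^*)+\gamma R_h(X^*)\le B_h$ *for every date $h$.*

**Proof:** Start with an optimal selection. If it uses $c$ assets of a group at dates $j_1\le\dots\le j_c$, replace them by the assets of ranks $1,\dots,c$ at these dates, in this order. At every date the same number of assets of the group is held, and they are now the smallest ones. Thus no load increases. The profit shrinks by a factor of at most $1+\delta$. Do this for every group.

Suppose that an option of the new selection has profit at least $\beta V$ and that its asset has rank $c'$. Then each of the first $c'$ assets of its group contributes at least $\beta V/2$. Since the total profit is at most $2V$, we get $c'\le4/\beta$.

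Now delete the options that are not admissible. Each has profit below $\delta V/m$. We obtain a feasible selection $X$ with $q(X)\ge(1-2\delta)v_d$, in which every option that is not large has profit below $\beta V$. Let $E$ be the set of dates that lie in the body of at most $k$ large options of $X$. We obtain $X^*$ from $X$ by two deletions, so (b) will hold.

*Deleting large options.* Consider the following linear program, with one variable for each large option of $X$:
$$\min\sum_oq(o)y_o\quad\text{s.t.}\quad\sum_{o:\,h\in\mathrm{body}(o)}y_o\ge1\ \ (h\notin E),\qquad0\le y_o\le1.$$
The vector with all entries $1/(k+1)$ is feasible. Bodies are intervals, so the ones in each column are consecutive. Such a matrix is totally unimodular [14, Chapter 19], and there is an integral optimal solution. Delete the options it chooses. This costs at most $v_d/(k+1)$.

By Lemma 3, the deletion frees a capacity of at least $\beta V/(d^2g)=\gamma\cdot4V/g$ at every $h\notin E$. The same lemma gives $R_h(X)\le2q(X)/g\le4V/g$. This proves (c) for $h\notin E$.

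*Deleting other options.* Here we use the argument of [2, Lemma 3.1]. With one variable for each option of $X$ that is not large, consider
$$\max\sum_oq(o)y_o\quad\text{s.t.}\quad\sum_{o:\,h\in\mathrm{body}(o)}a_h(o)y_o\le(1-\delta)R_h(X)\ \ (h\in E),\qquad0\le y_o\le1.$$
The vector with all entries $1-\delta$ is feasible, and an optimal vertex has at most $d$ fractional entries. Delete the options with $y_o<1$ in such a vertex. This costs at most $\delta v_d+d\beta V\le2\delta v_d$. It frees a capacity of at least $\delta R_h(X)\ge\gamma R_h(X^*)$ at every $h\in E$, which completes (c).

Adding up the losses gives (a). □

### 3.3. Dynamic programming

Fix $V$ and $E$, and let $S_j=\{i\in S:\ell_i=j\}$. We process the sets $S_{d-1},\dots,S_0$ in this order. The load at date $j$ is final once $S_j$ has been processed.

For a selection $X$ and $0\le j\le d$, let $Y_j(X)$ be the set of large options of $X$ whose body contains a date of $E$ smaller than $j$. These are the options that must still be remembered in stage $j$. Put
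$$D=1+\lceil\log_2(m+1)\rceil,\qquad\rho=1+\frac\gamma{2dD}.$$
Then $\rho^{dD}\le\exp(\gamma/2)\le1+\gamma$. The *signature* of $X$ in stage $j$ is
$$\big(Y_j(X),\ \lfloor\log_\rho q(X)\rfloor,\ \lfloor\log_\rho R_0(X)\rfloor,\dots,\lfloor\log_\rho R_{d-1}(X)\rfloor\big),$$
where a zero argument is recorded as $-\infty$.

To *trim* a list of selections in stage $j$, we discard those with $|Y_j(X)|>k$. Among the others we keep, for each signature, one selection with minimal $a_j(X)$. The algorithm is given in figure 1.

> **Algorithm ABS-DP$(V,E)$:**
>
> Set $\mathcal L_d=\{\emptyset\}$. For $j=d-1$ down to $0$:
>
> 1. Take the list $\mathcal L_{j+1}$. For each $i\in S_j$ take a further list, consisting of $\emptyset$ and all $\{o\}$ with $o$ an admissible option of $i$. Trim each of these *starting lists*.
> 2. While more than one list remains, arrange the lists in pairs, with at most one left over. Replace each pair $\mathcal A,\mathcal A'$ by the trimmed list of all $X\cup X'$ with $X\in\mathcal A$, $X'\in\mathcal A'$ and $|Y_j(X)|+|Y_j(X')|\le k$.
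> 3. Let $\mathcal L_j$ consist of the selections in the remaining list with $a_j(X)\le B_j$.
>
> Return a most profitable selection in $\mathcal L_0$.

*Figure 1.* Dynamic program for (ABS$_d$).

**Lemma 5.** ABS-DP *returns a feasible selection in time $(d/\delta)^{O(d+k)}\nu^kN^{O(1)}$. If $V$, $E$ and $X^*$ are as in Lemma 4, its profit is at least $q(X^*)/(1+\gamma)$.*

**Proof:** *Feasibility.* The empty selection is never discarded. Merged lists use disjoint sets of assets. The constraint of date $j$ is checked exactly in stage $j$, and assets processed later have weight zero at that date.

*Profit.* Say that $X$ *$\lambda$-represents* $X'$ in stage $j$ if
$$Y_j(X)=Y_j(X'),\qquad q(X)\ge q(X')/\lambda,\qquad R_h(X)\le\lambda R_h(X')\ \text{ for all }h.$$
Trimming replaces a selection with $|Y_j|\le k$ by one that $\rho$-represents it and has no larger $a_j$. The quantities $Y_j$, $q$, $R_h$ and $a_j$ are additive over disjoint sets of assets, and a stage has at most $D$ rounds of trimming. Induction over these rounds gives:

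(∗) Let $U$ be the union of one member of each starting list of stage $j$, taken before trimming, with $|Y_j(U)|\le k$. Then the list remaining after step 2 contains a selection $U'$ that $\rho^D$-represents $U$ and satisfies $a_j(U')\le a_j(U)$.

Let $X_j^*$ be the part of $X^*$ that belongs to assets with $\ell_i\ge j$. The body of every option in $Y_j(X^*_j)$ extends at least to date $j-1$. All these bodies therefore contain the largest date of $E$ below $j$, and Lemma 4(b) gives
$$|Y_j(X_j^*)|\le k.\tag{6}$$

We show by downward induction that $\mathcal L_j$ contains a selection that $\rho^{(d-j)D}$-represents $X_j^*$ in stage $j$. For $j=d$ both selections are empty.

Let $X\in\mathcal L_{j+1}$ represent $X_{j+1}^*$ in stage $j+1$ with factor $\lambda=\rho^{(d-j-1)D}\le1+\gamma$. In a selection of assets with $\ell_i>j$, every option with positive weight at date $j$ has $j$ in its body. For such a selection, $a_j-R_j$ is zero if $j\notin E$, and equals the weight of $Y_{j+1}$ at date $j$ if $j\in E$. Since $Y_{j+1}(X)=Y_{j+1}(X^*_{j+1})$, it follows that
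$$a_j(X)-a_j(X_{j+1}^*)=R_j(X)-R_j(X_{j+1}^*)\le\gamma R_j(X^*).$$
By Lemma 4(c), the selection $U=X\cup(X_j^*\setminus X_{j+1}^*)$ satisfies $a_j(U)\le B_j$.

The set $Y_j$ of a selection is determined by its set $Y_{j+1}$. Hence $U$ $\lambda$-represents $X_j^*$ in stage $j$. By (6) we can apply (∗). The resulting selection $U'$ passes step 3 and $\lambda\rho^D$-represents $X_j^*$. This completes the induction, and $j=0$ gives the profit bound.

*Running time.* Consider a selection of admissible options. A nonzero profit lies in $[\delta V/m,\,2mV]$. By Lemma 3, a nonzero value of $R_h$ lies in $[\delta V/(md^2g),\,4mV/g]$. Each numerical entry of a signature thus takes at most $(d/\delta)^{O(1)}\ln^2(3m)$ values.

Let $K$ be the number of combinations of these $d+1$ entries. The inequality $(\ln x)^c\le c^cx$ for $x,c\ge1$ gives $K^2\le(d/\delta)^{O(d)}m$. There are at most $(2P+1)^k$ pairs of sets of large options with total size at most $k$. If the lists are sorted by $|Y_j|$, a merge therefore examines at most $(2P+1)^kK^2$ pairs. There are $m$ merges in total, and all numbers have length polynomial in $N$ and $d/\delta$. The bound now follows from (5). □

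**Theorem 6.** *For every integer $k\ge1$, a feasible selection for* (ABS$_d$) *with profit at least $(1-\frac1k+5\delta)v_d$ can be computed in time $(2dk)^{O(d+k)}\nu^kN^{O(1)}$.*

**Proof:** If no option is feasible by itself, then $v_d=0$. Otherwise let $Q$ be the largest profit of such an option, so that $Q\le v_d\le mQ$. Run ABS-DP for all $V=2^eQ$ with $e=0,\dots,\lfloor\log_2m\rfloor$ and for all $2^d$ sets $E$, and keep the best result.

One of these runs satisfies the conditions of Lemma 4. Since $\gamma\le\delta$, Lemma 5 gives a profit of at least $(\frac k{k+1}-5\delta)v_d$. By the choice of $\delta$ this equals $(1-\frac1k+5\delta)v_d$. □

Combining this with the reduction of Section 3.1 gives the main result.

**Theorem 7.** *Under* (A1) *and* (A2), *for every $\varepsilon\in(0,1)$ a feasible solution of* (ABS) *with value at least $(1-\varepsilon)v$ can be computed deterministically in time*
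$$2^{O(\varepsilon^{-10}\log(2/\varepsilon))}\;\nu^{1/\varepsilon}\;N^{O(1)}.$$
*The hidden constants do not depend on $T$ or $\varepsilon$.*

**Proof:** We may assume $\tau>0$. Put $k=\lceil1/\varepsilon\rceil$ and $b=100k(k+1)$, so that $50/b=5\delta$. Define $g$, $d$ and $H$ by (1). The times $0,g,\dots,(d-1)g$ are settlement dates, and we set $B_h=B(hg)$. Let $W=\sum_{t\ge H}w_S(t)$.

A feasible selection $X$ for (ABS$_d$) becomes a schedule if we put $\sigma_i=jg$ for $(i,j)\in X$ and $\sigma_i=H$ for all other assets. Since $H\ge\tau$, this schedule is feasible by Lemma 1. Its value is $q(X)+W$.

Conversely, the assets with $\sigma_i<\min\{H,n_i\}$ in the schedule of Lemma 2 form a feasible selection. Its profit is the value of that schedule minus $W$. Hence $v_d+W\ge(1-5\delta)v$.

The selection of Theorem 6 therefore gives a schedule of value at least
$$\Big(1-\frac1k+5\delta\Big)(v_d+W)\ge\Big(1-\frac1k+5\delta\Big)(1-5\delta)\,v\ge(1-\varepsilon)v.$$
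The running time follows from $d\le2b^5=O(\varepsilon^{-10})$ and $\nu^k\le\nu^{1/\varepsilon}N$. □

For a moderate number of dates both assumptions can be dropped, and French assets can be included. The exponent of the input size still does not depend on $T$.

**Corollary 8.** *For $T\ge1$, arbitrary principals $C_i>0$ and arbitrary capacities $C_{0j}\ge0$, a $(1-\varepsilon)$-approximation for* (ABS) *can be computed in time*
$$(2T/\varepsilon)^{O(T+1/\varepsilon)}\,\nu^{1/\varepsilon}\,N^{O(1)}.$$
*The same holds with $m$ in place of $\nu$ if each $w_i$ is any nonincreasing function that is concave on $[0,n_i]$, positive before $n_i$ and zero from $n_i$ on. In this case the values $w_i(t_j)$ and $p_{ij}=\sum_{t\ge t_j}w_i(t)$ are taken as the input.*

**Proof:** For $g=r$ and $d=T+1$, problem (ABS$_d$) is (ABS), so Theorem 6 applies with $k=\lceil1/\varepsilon\rceil$. Concave profiles satisfy (4), and hence Lemma 3. Apart from that lemma, the proof of Theorem 6 uses the linear shape only to compare assets within a group and to derive (5). Put each asset in a group of its own and replace (5) by $P\le md$. □

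## 4. Limits of approximation for two dates

In the problem $k$-SUM we are given integers $z_1,\dots,z_\mu$ and ask for an index set $I$ with $|I|=k$ and $\sum_{i\in I}z_i=0$. A nonzero target $z$ reduces to this case by replacing each $z_i$ by $kz_i-z$. Thus a polynomial algorithm for $k$-SUM with $k$ part of the input would solve Subset Sum, by trying all $k$. With parameter $k$ the problem is W[1]-hard [6].

Kulik and Shachnai [10] enforce the equation by two opposite knapsack constraints. In (ABS) an asset can escape the first constraint by being selected later, and its profit cannot be chosen freely. We add two special assets that make both constraints binding.

**Theorem 9.** *From an instance of $k$-SUM with $2\le k\le\mu$ one can construct an instance of* (ABS) *with $T=1$ and $\mu+2$ assets such that any $(1-\frac1{12k})$-approximate solution decides the $k$-SUM instance. The main loan follows Italian amortization and* (A1) *holds. The construction takes polynomial time, with degree independent of $k$.*

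**Proof:** Put
$$Z=1+\max_i|z_i|,\qquad M=36k(\mu+2)Z,\qquad\eta=Z/M.$$
Let $\Delta_i=M-Z+2z_i$, so that $\Delta_i\ge M/2$. Let $r=2M\prod_i\Delta_i$, a number of polynomial length. The main loan has $n=2r$ and $C=4kM-6kZ$. The two capacities are $C$ and $C/2$.

There is one *regular* asset for each $z_i$, and there are two identical *special* assets:

| | $C_i$ | $n_i$ | $w_i(r)$ | nominal profit at $t_0$ | nominal profit at $t_1$ |
|---|---|---|---|---|---|
| regular | $M+z_i$ | $r(M+z_i)/\Delta_i$ | $Z-z_i$ | $1$ | $0$ |
| special | $3k(M-2Z)$ | $3r/2$ | $k(M-2Z)$ | $9k/2$ | $k/2$ |

All durations are integers. A regular asset has $n_i/r=1+(Z-z_i)/\Delta_i\in(1,1+4\eta]$. Every asset satisfies $n_i\le n$ and $C_i\le C$.

Measure profits in units of $Mr/2$, and note that $1/r\le\eta$. By the formula for $p_{ij}$, a regular asset yields between $1-\eta$ and $(1+\eta)(1+5\eta)$ at $t_0$, and at most $10\eta^2$ at $t_1$. A special asset yields $3k(1-2\eta)(\frac32+\frac1r)$ at $t_0$ and $k(1-2\eta)(\frac12+\frac1r)$ at $t_1$. Each profit is thus within $9k\eta$ of its nominal value. The value of any solution is within $9k\eta(\mu+2)=\frac14$ of its nominal value.

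Suppose that $I$ solves the $k$-SUM instance. Select $I$ and one special asset at $t_0$, and the other special asset at $t_1$. Both capacity constraints hold with equality, and the nominal value is $6k$. Hence $v\ge6k-\frac14$.

Conversely, consider a feasible solution of nominal value greater than $6k-1$. The two special assets do not fit together at $t_0$. If neither is selected at $t_0$, then at most $4k$ regular assets are, because $(4k+1)(M-Z)>C$. The nominal value would be at most $5k\le6k-1$. So exactly one special asset is selected at $t_0$.

The remaining capacity at $t_0$ is $kM$, which admits at most $k$ regular assets. With fewer than $k$ of them the nominal value is at most $6k-1$. Without the second special asset it is at most $11k/2\le6k-1$. Hence a set $I$ of exactly $k$ regular assets is selected at $t_0$, and the second special asset is selected at $t_1$. The two constraints now imply
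$$\sum_{i\in I}(M+z_i)\le kM,\qquad\sum_{i\in I}(Z-z_i)\le\frac C2-2k(M-2Z)=kZ.$$
Together they give $\sum_{i\in I}z_i=0$.

Thus $v\le6k-\frac34$ if the $k$-SUM instance has no solution. Since $(1-\frac1{12k})(6k-\frac14)>6k-\frac34$, the value of the approximate solution distinguishes the two cases. □

Running an approximation scheme with $\varepsilon=1/(12k)$ on these instances gives the following.

**Corollary 10.** *Consider* (ABS) *with $T=1$, Italian amortization throughout, assumption* (A1), *and durations encoded in binary.*

(a) *There is no fully polynomial approximation scheme unless* P = NP.

(b) *There is no scheme with running time $f(\varepsilon)N^{O(1)}$, for computable $f$, unless* FPT = W[1].

(c) *A scheme with running time $f(\varepsilon)N^{o(1/\varepsilon)}$ would solve $k$-SUM on inputs of length $L$ in time $f'(k)L^{o(k)}$, for some function $f'$.*

The best known exponent for $k$-SUM is about $k/2$ (see [2]). We state (c) as a reduction and do not appeal to the Exponential Time Hypothesis, since a refutation of that hypothesis has been claimed (see [2, footnote 1]).

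## 5. Conclusion and future research

Under (A1) and (A2), the guarantee $\frac12$ for (ABS) can be replaced by $1-\varepsilon$ for any number of settlement dates. The exponent of the running time is linear in $1/\varepsilon$. For durations encoded in binary, a sublinear exponent would require the same advance for $k$-SUM, even with two dates. This difficulty comes from the variety of durations, since the scheme is efficient when their number is bounded.

The factor $2^{\mathrm{poly}(1/\varepsilon)}$ is very large, so the scheme does not replace the fast heuristics of [11] in practice. A simple algorithm with a guarantee well above $\frac12$ would be useful. It also remains open whether a PTAS exists for unbounded $T$ when assets may be larger than the main loan or follow French amortization. Corollary 8 covers these cases only with a running time exponential in $T$.
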